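# One Priced Probe per Round: $\sqrt{cT}$ Regret for User-Centric Selection and General Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how probing changes the cost of learning. Consider any repeated decision problem with bounded rewards, independent inputs of unknown distribution, and a finite class of possibly adaptive policies. Before choosing a policy, the learner may pay $c$ to probe one arm. We give an algorithm with regret $\widetilde O(\sqrt{cBLT}+BL)$, where $B$ is at most twice the number of inputs and $L$ measures the size of the policy class. One free probe per round therefore makes the regret polylogarithmic in $T$ for every such problem. No monotonicity, smoothness or finite support is needed. A polynomial-time variant works with any offline approximation algorithm and preserves its ratio.

For Probing-augmented User-Centric Selection (PUCS) with $M$ arms, $K$ plays and overhead $a\le 1/K$ per probe, the minimax regret against the best fixed assignment is $\widetilde\Theta(K\sqrt{aKMT})$ once $T\ge MK/a$. With one free probe it is $\widetilde\Theta(MK^2)$ once $T\ge MK^2$. Learners that never probe suffer $\Omega(K\sqrt{MT})$.

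## 1 Introduction

In stochastic multi-armed bandits and their multi-play extensions, worst-case regret grows as $\sqrt T$. The cause is a near-tie between two decisions with noisy rewards: the learner cannot tell which is better, and loses a little in every round.

User-centric selection [2] is one such problem. A ridesharing platform sends $K$ drivers to $M$ pickup locations, each with a random number of requests and random fares. The platform can also check conditions at a few locations before it dispatches anyone. Xu et al. [1] modeled this option in the PUCS framework. They gave a constant-factor offline algorithm and stated a $\sqrt T$ bound on approximation regret. By comparing upper bounds, they argued that probing reduces the constant in front of $\sqrt T$. This leaves open whether probing reduces the minimax regret, and by how much.

We show that the coefficient of $\sqrt T$ scales as the square root of the price of one probe, and vanishes when that probe is free. The reason is that noise which makes two nearly tied decisions hard to compare also makes it profitable to look before choosing between them. When the inputs are independent, looking at a single input recovers the estimation error up to second-order terms. This holds however the rewards depend on the inputs, so we prove it for general stochastic optimization and then specialize to PUCS.

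The closest results are those of Bhaskara et al. [3] and Guan [4]. Their learner inspects several complete actions and keeps the best, and the idea that the resulting surplus can pay for learning is theirs. Our probe has a price, and it reveals only one of the many inputs on which a policy's reward depends.

**Contributions.**

- For every problem with independent inputs and a finite policy class, one probe of price $c$ per round gives regret $\widetilde O(\sqrt{cBLT}+BL)$ against the best policy (Theorem 2).
- Any offline $\zeta$-approximation algorithm yields a polynomial-time learner with $\zeta$-regret $\widetilde O(L\sqrt{cBT}+BL^2)$ (Theorem 2).
- For PUCS against the best fixed assignment, our upper and lower bounds match in $M$, $K$, $T$ and the overhead, up to logarithms (Corollary 1 and Theorem 3).
- Against the best probing set, and for finite supports the best adaptive probing policy, we obtain the optimal dependence on $T$ and the overhead (Corollaries 2 and 3).

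## 2 Related Work

Chen and Xie [2] introduced sequential user-centric selection. Zuo et al. [6] studied observation before play with Bernoulli arms, and Xu et al. [1] combined probing with assignment under general distributions. Seldin et al. [7] studied paid observations that only inform later rounds. Our probe also informs the current decision.

Bhaskara et al. [3] showed that choosing the best of a few probed actions removes the $\sqrt T$ term in online linear optimization and in stochastic multi-armed bandits. Guan [4] obtained the exact rate $\Theta(\min\{T,M\})$ for two probes among $M$ arms, with weaker feedback. Our theorem gives this rate only up to logarithms, but it covers priced probes, combinatorial decisions and adaptive policies. Di Gregorio et al. [5] studied noisy comparison probes in online convex optimization.

Another line of work turns offline algorithms into semi-bandit learners. It covers monotone rewards [8] and monotone adaptive problems [9], with near-optimal rates in [10, 11]. Harada et al. [12] go beyond monotonicity. These worst-case bounds all grow at least as $\sqrt T$, which is unavoidable in their models.

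We use product empirical distributions as in Guo et al. [13], and a median-of-means tournament in the style of Lugosi and Mendelson [14]. Obtaining optimism from independent batches follows Cassel et al. [15]. Inequality (5) below is a form of the revealment inequality for decision trees [16, 17].

## 3 The PUCS Framework and Its Generalization

### 3.1 Arms, Plays, and Resources

There are $M$ arms and $K$ plays. In each round, arm $m$ has $D_m\in\{1,\dots,D_{\max}\}$ units of resource and offers play $k$ a reward $R_{m,k}\in[0,1]$. These variables are independent and are redrawn each round from fixed unknown distributions.

An *assignment* matches plays to distinct slots $(m,u)$ with $u\in[K]$, and may leave plays idle. Play $k$ in slot $(m,u)$ is served if $D_m\ge u$, and then earns $R_{m,k}$. The learner sees $D_m$ for each arm it uses and the reward of each served play.

Slots encode the order of service. In [1], an unprobed arm serves plays in decreasing order of mean. That order is optimal when the means are known, so our benchmarks agree with those of [1]. Our learner must choose the order itself.

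Before assigning, the learner may probe a set $S$ of at most $I$ arms and see all their variables. Its reward is then multiplied by $1-\alpha(|S|)$, where $\alpha$ is non-decreasing, $\alpha(0)=0$ and $\alpha(I)=1$. Let $R(S)$ be the best expected net reward with probing set $S$ under known distributions. Thus $R(\emptyset)$ is the value of the best fixed assignment.

### 3.2 General Probing Model

Let $X=(X_1,\dots,X_d)$ have law $P=\prod_iP_i$ on a product of arbitrary measurable spaces. The variables are partitioned into $M$ arms.

A *policy* $\pi$ is a decision tree. It reads variables one at a time, choosing each from the values read so far. It stops with a known reward $r_\pi(x)\in[0,1]$ determined by those values. Let $O_\pi(x)$ be the set of variables it reads.

We are given a finite class $\Pi$ of policies and two kinds of bounds:

- Changing $x_i$ alone changes any $r_\pi(x)$ by at most $b_i\in(0,1]$.
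- Each policy satisfies $|\bigcup_xO_\pi(x)|\le\kappa$, where $\kappa\ge1$.

One can always take $b_i=1$ and $\kappa=d$. Define
$$B=M+\sum_i b_i,\qquad L=\ln|\Pi|+\kappa,\qquad \ell=\ln(3dT).$$

In round $t$, a fresh $X^t\sim P$ is drawn. The learner may pay $c\in[0,1]$ to see the variables of one arm. We call this the *pilot probe*. It then chooses $\pi_t\in\Pi$, earns $r_{\pi_t}(X^t)$, and sees the variables that $\pi_t$ reads.

### 3.3 Objective and Regret

Let $V(\pi)=\mathbb E\,r_\pi(X)$, and let $\pi^*$ attain $V^*=\max_{\pi\in\Pi}V(\pi)$. For $\zeta\in(0,1]$, define
$$\mathrm{Reg}(\zeta,T)=\zeta TV^*-\mathbb E\sum_{t=1}^T\Big(r_{\pi_t}(X^t)-c\,\mathbf 1\{\text{pilot probe in round }t\}\Big).$$

A *$\zeta$-oracle* takes a finitely supported product distribution and returns a policy in $\Pi$ with at least $\zeta$ times the optimal value under that distribution.

In PUCS, the *regret against* a value $\bar R$ is $T\bar R$ minus the learner's expected total net reward. The notation $\widetilde O$ hides powers of $\ell$.

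## 4 The Offline Setting

We first study decisions made from a fixed batch of samples. Let $Z_{i,1},\dots,Z_{i,T}$ be independent draws from $P_i$, of which the learner holds the first $N_i$.

Set $J=\lceil C_0L\ell\rceil$ for a sufficiently large absolute constant $C_0$, and assume that every $N_i\ge J$. Let $n_i$ be the largest power of two with $Jn_i\le N_i$, and let $n=\min_in_i$.

Split the first $Jn_i$ samples of variable $i$ into $J$ consecutive groups. *Fold* $j$ is the product $\widehat P^j$ of the empirical distributions of the $j$-th groups. Write $\hat f^j$ for the mean of a function $f$ under $\widehat P^j$, and $\widehat V^j(\pi)$ for the mean of $r_\pi$.

For $f$ with values in $[-1,1]$, define
$$\varphi_i(z)=\mathbb E[f(X)\mid X_i=z]-\mathbb Ef,\qquad \sigma_i^2=\mathbb E\,\varphi_i(X_i)^2,\qquad s_f^2=\sum_i\frac{\sigma_i^2}{n_i}.$$

### 4.1 Probing Between Two Candidates

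The algorithm finds two plausible policies on which the folds disagree. With $f$ the difference of their rewards, the loss from estimation is of order $s_f$. A pilot probe gains about $s_f^2/w$, for a weight $w$ that is inversely proportional to the sample sizes. Since $s_f-s_f^2/w\le w/4$, the square-root error disappears.

Below, $C_1\ge1$ is the absolute constant of Lemma 3.

**Algorithm 1 (Select and Probe).**

1. Select policies $\pi,\pi'$ and a number $U\ge0$ in one of two ways.

   - *Exhaustive version* (set $\lambda=1$, $\zeta=1$). Let $Q(\pi,\pi')$ be the $\lceil J/4\rceil$-th largest of the numbers $\widehat V^j(\pi)-\widehat V^j(\pi')$. Call $\pi$ a *survivor* if $Q(\pi,\pi')\ge-50/n$ for all $\pi'\in\Pi$. Choose survivors, possibly equal, that maximize $U=Q(\pi,\pi')+Q(\pi',\pi)$. If there are none, take any pair and $U=0$.
   - *Oracle version* (set $\lambda=J$). Run the oracle on every fold. Among the $J$ outputs, let $\pi_j$ be the best under $\widehat V^j$. Choose $j,j'$ that maximize $U=\widehat V^j(\pi_j)-\widehat V^j(\pi_{j'})$, and set $(\pi,\pi')=(\pi_j,\pi_{j'})$.

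2. Put $f=r_\pi-r_{\pi'}$, $O(x)=O_\pi(x)\cup O_{\pi'}(x)$ and $Y^a=(Z_{1,a},\dots,Z_{d,a})$. Define
$$\hat q_i=\frac1{Jn}\sum_{a=1}^{Jn}\mathbf 1\{i\in O(Y^a)\},\qquad \hat\varphi_i(z)=\frac1{Jn}\sum_{a=1}^{Jn}\big(f(z,Y^a_{-i})-f(Y^a)\big).$$

3. Let $H=\{i:\hat q_i\ge1/n\}$, and set
$$w=\sum_{i\in H}\frac{b_i\hat q_i}{n_i},\qquad \beta=8C_1^2\lambda w,\qquad v=\Big(U-\frac{3C_1\lambda\ell}{n}\Big)^+.$$

4. Return two rules.

   - *Rule 1.* Run $\pi$ or $\pi'$ according to a fair coin.
   - *Rule 2.* If $w=0$ or $v^2\le2c\beta$, follow Rule 1. Otherwise draw $i\in H$ with probability $b_i\hat q_i/(n_iw)$ and probe its arm. Run $\pi$ with probability $\frac12+\frac{\hat\varphi_i(X_i)}{4b_i\hat q_i}$, and run $\pi'$ otherwise.

The probability in Rule 2 lies in $[0,1]$ by (4) below. For a pair of policies, write $q_i=\Pr[i\in O(X)]$. The analysis rests on four lemmas, proved in Appendix A.

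**Lemma 1.** Fix the sizes $n_i\ge n$, one fold, and a function $f$ with values in $[-1,1]$. For an absolute constant $C$:

- (a) $\Pr[\hat f\ge\mathbb Ef-50/n]\ge0.39$.
- (b) $\Pr[|\hat f-\mathbb Ef|>10(s_f+1/n)]\le0.01$.
- (c) For $z\ge2$, $\Pr[|\hat f-\mathbb Ef|>C(\sqrt z\,s_f+z\ell/n)]\le3e^{-z}$.

Call the data *good* if the following conditions hold. For every $f$ of the form $r_\pi-r_{\pi'}$ or $\zeta r_{\pi^*}-r_\pi$:

- (E1) At least $J/4$ folds have $\hat f^j\ge\mathbb Ef-50/n$.
- (E2) Fewer than $J/4$ folds have $|\hat f^j-\mathbb Ef|>10(s_f+1/n)$.
- (E3) Every fold has $|\hat f^j-\mathbb Ef|\le C(\sqrt J\,s_f+J\ell/n)$.

For every pair of policies and every $i$, with the notation of step 2:

- (E4) $|\hat q_i-q_i|\le q_i/2+1/(4n)$.
- (E5) $\int\varphi_i\hat\varphi_i\,dP_i\ge\sigma_i^2/2-b_i^2q_i/n$.

**Lemma 2.** With probability at least $1-1/T$, the data are good simultaneously for all counts $J\le N_i\le T$.

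**Lemma 3.** There is an absolute constant $C_1\ge1$ such that, on good data, the output of step 1 satisfies
$$\min\{V(\pi),V(\pi')\}\ge\zeta V^*-U-\frac{C_1}n,\qquad U\le C_1\Big(\sqrt\lambda\,s_f+\frac{\lambda\ell}n\Big).$$

**Lemma 4.** Let $s_H^2=\sum_{i\in H}\sigma_i^2/n_i$. On good data,
$$s_f\le s_H+\frac2n,\qquad w\le2\sum_i\frac{b_iq_i}{n_i}.$$
If Rule 2 probes, its expected reward before paying $c$ is at least
$$\min\{V(\pi),V(\pi')\}+\frac{s_H^2}{8w}-\frac1n.$$

**Theorem 1.** Let $G_1$ and $G_2$ be the expected net rewards of the two rules on a fresh input. On good data,
$$2\zeta V^*-G_1-G_2\le O\Big(\sqrt{c\lambda w}+\lambda w+\frac{\lambda\ell}n\Big).$$

*Proof.* Put $\eta=3C_1\lambda\ell/n$. By Lemma 3, both candidates have value at least $\zeta V^*-v-2\eta$. Lemmas 3 and 4 give $U\le C_1\sqrt\lambda\,s_H+\eta$, so
$$v\le C_1\sqrt\lambda\,s_H.\tag{1}$$
In particular, $w=0$ implies $H=\emptyset$ and $v=0$.

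If Rule 2 does not probe, then $v\le\sqrt{2c\beta}$. The quantity to be bounded is then at most $2\sqrt{2c\beta}+4\eta$.

If Rule 2 probes, then $c<v^2/(2\beta)$, and (1) gives $s_H^2/(8w)\ge v^2/\beta$. By Lemma 4,
$$2\zeta V^*-G_1-G_2\le2v+c-\frac{v^2}\beta+5\eta\le2v-\frac{v^2}{2\beta}+5\eta\le2\beta+5\eta.\qquad\square$$

With $N$ samples of each variable and $c=0$, the exhaustive version thus loses $\widetilde O(BL/N)$. Without the probe, the worst-case loss decays only as $N^{-1/2}$.

### 4.2 Running Time

The exhaustive version enumerates $\Pi$. The oracle version makes $J$ oracle calls and needs $J^2$ values of the form $\widehat V^j(\pi)$. Each value can be estimated within $1/T$, with failure probability at most $(JT)^{-2}$, from polynomially many simulations of a policy. Steps 2–4 need $O(T)$ further simulations.

Errors of order $1/T$ in these values, or in the oracle's guarantee, change the inequalities of Lemma 3 by $O(1/T)$. Since $n\le T$, enlarging $C_1$ absorbs them. A failure probability of $O(1/T)$ per call to Algorithm 1 adds $O(1)$ to the regret below. The oracle version therefore runs in polynomial time whenever the oracle and the policies do.

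## 5 The Online Setting

The learner must now collect its own samples. Some pilot probes keep the smallest sample size $n$ large. Running the two candidates supplies samples of exactly the variables that make $w$ large.

### 5.1 Parameters

Group the rounds into *steps* of two rounds. Let $N_i$ be the number of rounds before the current step in which $X_i$ was observed. Define
$$\tau_0=\min\Big\{\lceil T/2\rceil,\ MJ+\big\lceil\sqrt{\lambda J\ell MT/c}\,\big\rceil\Big\},$$
where the second entry is infinite if $c=0$.

### 5.2 Online Learning with a Pilot Probe

**Algorithm 2.** In step $\tau=1,2,\dots$:

1. If $\tau>MJ$, run Algorithm 1 on all observations so far. Otherwise let both rules run an arbitrary fixed policy.
2. In the first round, probe arm $1+(\tau\bmod M)$ if $\tau\le\tau_0$. Then follow Rule 1, whatever the probe showed.
3. In the second round, follow Rule 2.

### 5.3 Theoretical Analysis

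Theorem 2, its corollaries and Theorem 3 are proved in Appendix B.

**Theorem 2.** For every product distribution, the exhaustive version of Algorithm 2 satisfies
$$\mathrm{Reg}(1,T)\le O\big(\ell\sqrt{cBLT}+\ell^3BL\big).$$
With any $\zeta$-oracle, the oracle version satisfies
$$\mathrm{Reg}(\zeta,T)\le O\big(\ell^{3/2}L\sqrt{cBT}+\ell^4BL^2\big).$$

**Comparison with learners that never probe.** The value $R(\emptyset)$ is a common benchmark for learners with and without probes.

**Corollary 1.** In PUCS, a learner that probes at most one arm per round achieves regret
$$\widetilde O\big(K\sqrt{\alpha(1)KMT}+MK^2\big)$$
against $R(\emptyset)$. A polynomial-time learner achieves $\widetilde O(K^2\sqrt{\alpha(1)MT}+MK^3)$.

**Benchmarks that probe.** For $h<I$, let
$$R_h^*=\max_{|S|\le h}R(S),\qquad \delta_h=\max_{0\le i\le h}\big(\alpha(i+1)-\alpha(i)\big).$$
The optimum considered in [1] is $R^*_{I-1}$.

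**Corollary 2.** Suppose the learner may see the result of one probe before choosing the others. All its probes are charged through $\alpha$ and count toward the budget $I$. Then it can achieve regret
$$\widetilde O\big(MK^2\sqrt{\delta_hT}+M^2K^3\big)$$
against $R_h^*$. Any polynomial-time offline $\zeta$-approximation gives a polynomial-time learner with regret $\widetilde O(M^{3/2}K^{5/2}\sqrt{\delta_hT}+M^3K^4)$ against $\zeta R_h^*$.

For example, if $h+1$ probes are free, the regret against the exact optimum with $h$ probes is polylogarithmic in $T$.

**Corollary 3.** In the general model, suppose each variable takes at most $\nu$ known values. For every policy class, of any size, regret $\widetilde O(d\sqrt{\nu cT}+d^2\nu)$ is achievable.

Corollary 3 covers finite-support versions of Pandora's box, optimal stopping and stochastic knapsack. It also covers PUCS with fully adaptive probing, with $c=\delta_{I-1}$ and rewards divided by $K$. In that case the pilot is an ordinary probe, so the learner has no option that the benchmark lacks.

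**Lower bound.**

**Theorem 3.** Let $M\ge\max\{K,8\}$, $T\ge MK^2$ and $0\le a\le1/K$. Consider a PUCS learner, possibly probing adaptively, such that $\alpha(i)\ge ia$ for every number $i$ of probes it may use in a round. Suppose that it probes at most one arm per round, or that $aT\ge MK$. Then on some instance with unit resources and Bernoulli rewards, its regret against $R(\emptyset)$ is
$$\Omega\big(K\sqrt{aKMT}+MK^2\big).$$

For a learner that never probes, we may take $a=1/K$ and obtain $\Omega(K\sqrt{MT})$.

For the linear overhead $\alpha(i)=i/I$ with $I\ge K$ and $T\ge MKI$, Corollary 1 and Theorem 3 give minimax regret $\widetilde\Theta(K\sqrt{KMT/I})$ against $R(\emptyset)$. One probe per round attains this rate, and using more does not improve it. Since $R_h^*\ge R(\emptyset)$, the dependence on the overhead and on $T$ in Corollaries 2 and 3 is also optimal for exact regret.

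**Independence is necessary.** Let $X_1$ be a uniform sign and $X_2=X_1\xi$, where $\xi$ is an independent sign of mean $\pm\varepsilon$. Make each variable its own arm, and let two policies earn $(1\pm X_1X_2)/2$. Each variable alone is independent of $\xi$, so a pilot probe is useless. The task is to predict a biased coin, which forces regret $\Omega(\sqrt T)$ for $\varepsilon$ of order $T^{-1/2}$, even when $c=0$.

## 6 Conclusion

With independent inputs, the leading term of the regret is governed by the price of observing one arm in advance. For PUCS, we determined this term up to logarithms against the best fixed assignment. Two gaps remain. Our polynomial-time algorithm loses a factor $\sqrt L$ in the leading term. Against benchmarks that themselves probe, we have not determined the optimal dependence on $M$ and $K$.

# Appendix: Proofs

## Overview

Appendix A proves Lemmas 1–4. Appendix B proves Theorem 2, its corollaries, and Theorem 3.

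We use three classical inequalities. Let $W$ be a sum of independent centered variables, each bounded by $b$ in absolute value, and let $s^2=\operatorname{Var}W$.

- *Bernstein:* $\Pr[W>s\sqrt{2z}+\frac23bz]\le e^{-z}$.
- *Berry–Esseen:* $\Pr[W\ge0]\ge\frac12-b/s$.
- *Marcinkiewicz–Zygmund:* for i.i.d. centered $\xi_1,\dots,\xi_n$ and $z\ge2$, we have $\|\frac1n\sum_a\xi_a\|_z\le2\sqrt{z/n}\,\|\xi_1\|_z$.

## A Proofs for the Offline Case

### Proof of Lemma 1

Write $\hat f-\mathbb Ef=W+\rho$, where $W=\sum_i\int\varphi_i\,d\widehat P_i$. Then $W$ is a sum of independent centered terms bounded by $2/n$, and its variance is $s_f^2$.

Let $f=\sum_{A\subseteq[d]}f_A$ be the Hoeffding decomposition. The empirical means $\hat f_A$ are orthogonal, and $\mathbb E\hat f_A^2=\mathbb Ef_A^2/\prod_{i\in A}n_i$. Since $\rho=\sum_{|A|\ge2}\hat f_A$ and $\mathbb Ef^2\le1$,
$$\mathbb E\rho^2\le n^{-2},\qquad \operatorname{Var}\hat f\le s_f^2+n^{-2}.$$
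Chebyshev's inequality gives (b). It also gives $\Pr[|\rho|>10/n]\le0.01$.

If $s_f\ge20/n$, Berry–Esseen gives $\Pr[W\ge0]\ge0.4$. Otherwise Chebyshev's inequality gives $\Pr[W\ge-40/n]\ge3/4$. Together with the bound on $\rho$, this proves (a).

For (c), Bernstein's inequality gives $|W|\le s_f\sqrt{2z}+4z/(3n)$ with probability at least $1-2e^{-z}$. Markov's inequality gives $\Pr[|\rho|>e\|\rho\|_z]\le e^{-z}$. It therefore suffices to show
$$\|\rho\|_z=O(z\ell/n).\tag{2}$$

Keep a uniformly random set of $n$ samples of each variable, independently across variables. By multilinearity, $\rho$ is the conditional expectation of the remainder computed from these subsamples. By Jensen's inequality, we may assume that every $n_i=n$.

For $\theta\in[0,1]$, define
$$g(\theta)=\int f\,d\prod_i\big((1-\theta)P_i+\theta\widehat P_i\big),\qquad \Delta_n(\theta)=g(\theta)-2g(\theta/2)+g(0).$$
Then $\rho=g(1)-g(0)-g'(0)$ and $|g''|\le4d^2$.

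We first bound $\Delta_n(1)$. For a uniformly random $A\subseteq[d]$,
$$\Delta_n(1)=\mathbb E_A\int f\,d(\widehat P_A-P_A)\,d(\widehat P_{A^c}-P_{A^c}).$$
The measure $\widehat P_A$ is an average, over separate permutations of each variable's samples, of empirical measures of $n$ i.i.d. vectors from $P_A$. The same holds for $A^c$. Hence $\Delta_n(1)$ is an average of variables of the form
$$\frac1{n^2}\sum_{a,a'}F(\Xi_a,\Xi'_{a'}).$$
Here $\Xi_a\sim P_A$ and $\Xi'_{a'}\sim P_{A^c}$ are all independent, and $F$ is $f$ centered in each of its two arguments, so $|F|\le4$. Apply Marcinkiewicz–Zygmund conditionally in each argument in turn. This gives $\|\Delta_n(1)\|_z\le16z/n$.

Now let $\theta=2^{-k}$, and extend each sample to size $n/\theta$. Given the original samples, the extended empirical measures are independent with means $(1-\theta)P_i+\theta\widehat P_i$. So $\Delta_n(\theta)$ is a conditional expectation of $\Delta_{n/\theta}(1)$, and
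$$\|\Delta_n(2^{-k})\|_z\le16z\,2^{-k}/n.\tag{3}$$

Finally, with $k_0=\lceil\log_2(2d^2n)\rceil$,
$$\sum_{k=0}^{k_0-1}2^k\Delta_n(2^{-k})=g(1)-g(0)-2^{k_0}\big(g(2^{-k_0})-g(0)\big).$$
By Taylor's theorem, the right side is within $2d^22^{-k_0}\le1/n$ of $\rho$. By (3), $\|\rho\|_z\le(16zk_0+1)/n$. Since $n\le T$, this proves (2). $\square$

### Two facts about decision trees

Fix $\pi,\pi'$ and let $f=r_\pi-r_{\pi'}$. Running $\pi$ and then $\pi'$, without rereading variables, is a decision tree that reads $O(x)$ and determines $f(x)$. Whether $i\in O(x)$ does not depend on $x_i$. If $i\notin O(x)$, changing $x_i$ does not change $f$. Therefore
$$|f(z,y_{-i})-f(y)|\le2b_i\mathbf 1\{i\in O(y)\}.\tag{4}$$
Averaging over $y$ gives $|\varphi_i|\le2b_iq_i$ and $|\hat\varphi_i|\le2b_i\hat q_i$.

The second fact is
$$\Sigma:=\sum_{i:\,q_i>0}\frac{\sigma_i^2}{q_i}\le1.\tag{5}$$
To prove it, let $W=\sum_{i\in O(X)}\varphi_i(X_i)/q_i$. In the order of reading, its terms are martingale differences, so $\mathbb EW^2=\Sigma$.

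The function $f(x)\mathbf 1\{i\notin O(x)\}$ does not depend on $x_i$. Hence
$$\mathbb E\big[f\,\mathbf 1\{i\in O\}\,\varphi_i\big]=\mathbb E[f\varphi_i]=\sigma_i^2.$$
It follows that $\Sigma=\mathbb E[fW]\le\sqrt\Sigma$, which proves (5).

### Proof of Lemma 2

First fix the sample sizes. The folds are then independent. By Lemma 1(a), Lemma 1(b) and Hoeffding's inequality, (E1) and (E2) fail for a given $f$ with probability $e^{-\Omega(J)}$. By Lemma 1(c) with $z=J$, (E3) fails with probability at most $3Je^{-J}$.

For (E4) and (E5), apply Bernstein's inequality with $z=J/10$ to the $Jn$ independent vectors $Y^a$. Put $x=1/(10n)$. With probability at least $1-2e^{-J/10}$,
$$|\hat q_i-q_i|\le\sqrt{2q_ix}+\tfrac23x\le\tfrac12q_i+\tfrac53x,$$
which gives (E4).

The integral in (E5) is the average of $\xi(Y^a)$, where
$$\xi(y)=\int\varphi_i(z)\big(f(z,y_{-i})-f(y)\big)\,dP_i(z).$$
We have $\mathbb E\xi=\sigma_i^2$. By (4), $|\xi(y)|\le2b_i\sigma_i\mathbf 1\{i\in O(y)\}$. Thus $\operatorname{Var}\xi\le4b_i^2\sigma_i^2q_i$ and $|\xi-\mathbb E\xi|\le4b_i\sigma_i\le8b_i^2q_i$. With probability at least $1-e^{-J/10}$, the average falls below $\sigma_i^2$ by at most
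$$\sqrt{8b_i^2\sigma_i^2q_ix}+\tfrac{16}3b_i^2q_ix\le\tfrac12\sigma_i^2+10b_i^2q_ix.$$
This is (E5).

Each $f$ depends on at most $2\kappa$ variables. Each $n_i$, and $n$ itself, takes at most $1+\log_2T$ values. The number of conditions, over all counts, is therefore
$$O\big(d\,|\Pi|^2(1+\log_2T)^{2\kappa+1}\big)=e^{O(L\ell)}.$$
For large $C_0$, a union bound completes the proof. $\square$

### Proof of Lemma 3

*Exhaustive version.* By (E1) and (E2), every ordered pair, with $f=r_\pi-r_{\pi'}$, satisfies
$$\mathbb Ef-50/n\le Q(\pi,\pi')\le\mathbb Ef+10(s_f+1/n).$$
The lower bound shows that $\pi^*$ survives. For any survivor $\pi$,
$$V^*-V(\pi)\le Q(\pi^*,\pi)+\frac{50}n\le Q(\pi^*,\pi)+Q(\pi,\pi^*)+\frac{100}n\le U+\frac{100}n.$$
Adding the upper bounds for the two orders of the selected pair gives $U\le20(s_f+1/n)$.

*Oracle version.* Fix any index $j'$. By (E1) for $\zeta r_{\pi^*}-r_{\pi_{j'}}$, some fold $j$ satisfies
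$$\zeta V^*-V(\pi_{j'})-\frac{50}n\le\zeta\widehat V^j(\pi^*)-\widehat V^j(\pi_{j'})\le\widehat V^j(\pi_j)-\widehat V^j(\pi_{j'})\le U.$$
This proves the first claim for both candidates.

Now let $j,j'$ be the selected indices. Since $\pi_{j'}$ is the best output under fold $j'$, we have $\hat f^{j'}\le0$. By (E3),
$$U\le\hat f^j-\hat f^{j'}\le2C\big(\sqrt J\,s_f+J\ell/n\big).\qquad\square$$

### Proof of Lemma 4

By (E4), every $i\in H$ has $q_i\le3\hat q_i$ and $\hat q_i\le2q_i$. The second inequality gives the bound on $w$.

Also by (E4), every $i\notin H$ has $q_i\le3/n$. By (5),
$$s_f^2-s_H^2\le\frac1n\sum_{i\notin H}\sigma_i^2\le\frac3{n^2}.$$
Hence $s_f\le s_H+2/n$.

Suppose Rule 2 draws $i$, and let $\ch(X_i)$ be its probability of running $\pi$. Its expected reward is
$$V(\pi')+\mathbb E\chi\cdot\mathbb Ef+\operatorname{Cov}(\chi,f)\ \ge\ \min\{V(\pi),V(\pi')\}+\frac{\int\varphi_i\hat\varphi_i\,dP_i}{4b_i\hat q_i}.$$
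Average the last term over $i$. By (E5), $b_i\le1$ and $q_i\le3\hat q_i$, the result is at least
$$\frac1{4w}\sum_{i\in H}\frac1{n_i}\Big(\frac{\sigma_i^2}2-\frac{b_i^2q_i}n\Big)\ge\frac{s_H^2}{8w}-\frac3{4n}.\qquad\square$$

## B Proofs for the Online Case

### Proof of Theorem 2

The decision to observe a variable always depends only on information independent of its current value. We may therefore generate the $a$-th observation of variable $i$ as $Z_{i,a}$.

Let $\mathcal G_\tau$ be the event that the data at the start of step $\tau$ are good. This event is determined by the history before the step. By Lemma 2, it has probability at least $1-1/T$. A step has regret at most $4$, so steps with bad data contribute $O(1)$ in total. The first $MJ$ steps and a possible unpaired round contribute $O(MJ)$. The scheduled probes cost at most $c\tau_0$.

Both rounds of a step use fresh inputs. Applying Theorem 1 conditionally on the history gives
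$$\mathrm{Reg}(\zeta,T)\le c\tau_0+O(MJ)+O\bigg(\mathbb E\sum_{\tau>MJ}\mathbf 1_{\mathcal G_\tau}\Big(\sqrt{c\lambda w_\tau}+\lambda w_\tau+\frac{\lambda\ell}{n_\tau}\Big)\bigg),\tag{6}$$
where $w_\tau$ and $n_\tau$ are the values of $w$ and $n$ in step $\tau$.

*The smallest sample size.* For $\tau>MJ$, the scheduled probes ensure that
$$N_i\ge\big\lfloor\min\{\tau-1,\tau_0\}/M\big\rfloor\ge J.$$
Hence $n_\tau\ge\min\{\tau-1,\tau_0\}/(4MJ)$. By the choice of $\tau_0$,
$$c\tau_0+\sum_{\tau>MJ}\frac{\lambda\ell}{n_\tau}\le c\tau_0+O\Big(\lambda J\ell M\Big(\ell+\frac T{\tau_0}\Big)\Big)=O\big(\sqrt{c\lambda J\ell MT}+\lambda J\ell^2M\big).$$

*The weights.* On $\mathcal G_\tau$, Lemma 4 and $n_i\ge N_i/(2J)$ give
$$w_\tau\le4J\sum_i\frac{b_iq_i}{N_i}.$$
Given the history, Rule 1 reads variable $i$ with probability at least $q_i/2$. Each such reading increases $N_i$ before the next step. Therefore
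$$\mathbb E\sum_{\tau>MJ}\frac{q_i}{N_i}\le2\,\mathbb E\sum_{\tau>MJ}\frac{\mathbf 1\{\text{the first round of step }\tau\text{ reads }i\}}{N_i}\le2(1+\ln T).$$
It follows that $\mathbb E\sum_\tau\mathbf 1_{\mathcal G_\tau}w_\tau=O(JB\ell)$. By Cauchy–Schwarz, the square-root terms in (6) total $O(\sqrt{c\lambda JB\ell T})$.

Since $M\le B$, we conclude that
$$\mathrm{Reg}(\zeta,T)\le O\big(\sqrt{c\lambda JB\ell T}+\lambda JB\ell^2\big).$$
Substitute $J=O(L\ell)$, with $\lambda=1$ or $\lambda=J$. $\square$

### Proof of Corollary 1

Use the $d=M(K+1)$ variables $D_m$ and $R_{m,k}$, and divide rewards by $K$. An assignment is a policy that reads the resources of its arms and then the rewards of its served plays. Thus $\kappa=2K$ and $|\Pi|\le(MK+1)^K$, so $L=\widetilde O(K)$.

Take $b_i=1/K$ for reward variables and $b_i=1$ for resource variables. Then $B=3M$. Since $(1-\alpha(1))r\ge r-\alpha(1)$ for $r\in[0,1]$, we may take $c=\alpha(1)$.

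Maximum-weight matching, with weight $\Pr[D_m\ge u]\,\mathbb ER_{m,k}$ between play $k$ and slot $(m,u)$, is an exact oracle. Apply Theorem 2 and multiply by $K$. $\square$

### Proof of Corollary 2

Index a policy by a set $S$ with $|S|\le h$ and by guesses for the $2MK$ numbers $\Pr[D_m\ge u]$ and $\mathbb ER_{m,k}$. Each guess is a multiple of $1/T$ in $[0,1]$.

The policy probes $S$ and chooses a maximum-weight matching, with fixed tie-breaking. It uses realized weights on $S$ and products of guesses elsewhere. Its reward is its net PUCS reward divided by $K$.

Rounding the true parameters changes each weight by at most $2/T$. So for each $S$, some policy has value at least $R(S)/K-4/T$. With $b_i=1$ and $\kappa=d$, we have $B=O(MK)$ and $L=\widetilde O(MK)$.

A pilot adds at most one arm to $S$. This lowers the normalized reward by at most $\delta_h$ and keeps the number of probes at most $h+1\le I$. We may therefore take $c=\delta_h$.

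Each fold is itself a PUCS instance. Running the offline algorithm on a fold and rounding the fold's parameters gives a $\zeta$-oracle with additive error $O(1/T)$, which Section 4.2 permits. Apply Theorem 2 and multiply by $K$. $\square$

### Proof of Corollary 3

We may assume $\nu\le T$, since the bound is trivial otherwise. Consider the product distributions whose marginal probabilities are multiples of $1/(d\nu T)$. There are at most $(d\nu T+1)^{d\nu}$ of them, and one is within total variation distance $1/T$ of $P$.

For each such distribution, keep one policy that is within $1/T$ of optimal for it. The resulting class contains a policy within $3/T$ of optimal for $P$. It has $L=\widetilde O(d\nu)$ and $B\le2d$, so Theorem 2 applies. $\square$

### Proof of Theorem 3

*The instances.* Choose $p$ with
$$\frac M{225\,T}\le p\le\frac14,\qquad\text{and set}\qquad\varepsilon=\frac1{30}\sqrt{\frac{pM}T}\le\frac p2.$$
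Let every $D_m=1$. Draw $m_1,\dots,m_K$ independently and uniformly from $[M]$. Let $R_{m,k}$ be Bernoulli with mean $1-p+\varepsilon\mathbf 1\{m=m_k\}$. Expectations below include the draw of the $m_k$.

Since $M\ge K$, the expected number of distinct $m_k$ is at least $(1-1/e)K$. Assign one favored play to each such arm, and assign the other plays to the remaining arms. This gives
$$\mathbb E\,R(\emptyset)\ge K(1-p)+0.6\,\varepsilon K.$$

Let $A_t$ be the number of plays $k$ assigned to $m_k$ in round $t$. Each probed arm serves at most one play. So in a round with $i$ probes, the conditional expected net reward is at most
$$(1-\alpha(i))\big(K(1-p)+\varepsilon A_t+ip\big)\le K(1-p)+\varepsilon A_t+i\big(p-\tfrac34Ka\big).$$
Let $\bar N$ be the expected total number of probes. The regret is at least
$$\varepsilon\Big(0.6KT-\mathbb E\sum_tA_t\Big)+\Big(\tfrac34Ka-p\Big)\bar N.\tag{7}$$

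*Few probes give little information.* Suppose $\bar N\le T$. Modify the learner so that it stops probing after $20T$ probes. By Markov's inequality, this changes its run with probability at most $1/20$.

Fix $k$ and all $m_{k'}$ with $k'\ne k$. Let $\mathbb P_m$ be the law of the modified run when $m_k=m$. Let $\mathbb P_0$ be its law when play $k$ has no favored arm. At most $21T$ rewards of play $k$ are observed. Also,
$$\mathrm{kl}(p,p-\varepsilon)\le\frac{\varepsilon^2}{(p-\varepsilon)(1-p+\varepsilon)}\le\frac{3\varepsilon^2}p.$$
The chain rule, Pinsker's inequality and Jensen's inequality give
$$\frac1M\sum_m\mathrm{TV}(\mathbb P_0,\mathbb P_m)\le\sqrt{\frac{63T\varepsilon^2}{2pM}}\le0.2.$$

In any round, the original learner therefore assigns $k$ to $m_k$ with probability at most $1/M+0.2+0.05\le0.4$. By (7), its regret is at least
$$\frac1{150}K\sqrt{pMT}+\Big(\tfrac34Ka-p\Big)\bar N.\tag{8}$$

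*At most one probe per round.* Here $\bar N\le T$, so (8) applies. We prove the two terms separately.

If $K\ge20$, take $p=MK^2/(90000\,T)$. Then (8) is at least $MK^2/90000$.

If $K<20$, use a deterministic instance instead. One uniformly chosen arm pays $1$ to play $1$, and all other rewards are zero. In the first $\lfloor M/4\rfloor$ rounds, the learner sees at most $M/2$ rewards of play $1$. It thus loses at least $1/2$ per round in expectation, and later rounds have nonnegative regret. The total is $\Omega(M)=\Omega(MK^2)$.

For the other term, if $aKT\ge M$, take $p=aK/4$. Then (8) is at least $K\sqrt{aKMT}/300$. If $aKT<M$, then $K\sqrt{aKMT}\le MK^2$, and the bound already proved suffices.

*Any number of probes, with $aT\ge MK$.* Take $p=aK/4$ and put $\Lambda=K\sqrt{aKMT}$. Then $MK^2\le\Lambda\le KaT$ and $\varepsilon KT=\Lambda/60$.

If $\bar N\le T$, then (8) is at least $\Lambda/300$. If $\bar N>T$, then (7) and $A_t\le K$ show that the regret is at least
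$$-0.4\,\varepsilon KT+\tfrac12KaT\ge\Big(\frac12-\frac1{150}\Big)\Lambda.$$

In every case the bound holds on average over the instances, so it holds for at least one of them. $\square$
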